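# The Budget Factor Is Necessary: Minimax Rates for Policy Optimization with Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-sensitive RL with a static optimized certainty equivalent (OCE) when the learner is given only a policy class. Wang, Liang, Kallus and Sun reduce this problem to risk-neutral policy optimization. Their reduction multiplies the error by the number of budgets $|\mathcal B|$ and by the scale of the utility, which is $1/\tau$ for $\mathrm{CVaR}_\tau$. We prove that no algorithm can avoid either factor.

We work under the classical conditions for policy optimization, exploratory restarts and policy completeness, which give error $K^{-1/2}$ for the mean after $K$ episodes. For CVaR, the minimax error is $\min\{1,\ |\mathcal B|/(\tau\sqrt K),\ \tau^{-1/2}K^{-1/4}\}$ up to logarithms. It is $K^{-1/3}$ for mean-variance and for every other smooth, strictly risk-averse utility except the exponential one. The upper bounds of order $K^{-1/4}$ and $K^{-1/3}$ need no discrete rewards. We also give a counterexample to the reduction's monotone improvement guarantee.

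## 1 Introduction

Policy optimization is attractive in reinforcement learning (RL) because it needs neither a model nor a class of value functions. Given exploratory restarts and a policy class closed under improvement, it maximizes the expected return to error $K^{-1/2}$ in $K$ episodes, however large the state space is (Kakade and Langford, 2002; Bagnell et al., 2003). We ask what happens to this guarantee when the objective is sensitive to risk.

For a utility $u$, the static OCE (Ben-Tal and Teboulle, 2007) of a policy $\pi$ with return $Z=\sum_h r_h$ is
$$\mathrm{OCE}_u(\pi)=\max_{b\in\mathbb R}\{b+\mathbb E_\pi u(Z-b)\}.$$
The choice $u(t)=\min(t,0)/\tau$ gives $\mathrm{CVaR}_\tau$. Truncated quadratic and exponential utilities give mean-variance and entropic risk.

Wang et al. (2024) optimize this objective by adding a budget to the state and calling a risk-neutral oracle. With an optimistic oracle, the error is multiplied by $V_u^{\max}=\max_{|t|\le1}|u(t)|$. With a policy optimization oracle, they draw the initial budget uniformly from a finite set $\mathcal B$ containing all returns, and the multiplier becomes $|\mathcal B|V_u^{\max}$.

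This multiplier looks wasteful. The budget has known dynamics, and the optimal CVaR regret in tabular MDPs involves no $|\mathcal B|$ and scales as $\tau^{-1/2}$ rather than $\tau^{-1}$. We show that it is nevertheless optimal.

First, in Section 3, we prove lower bounds for all learners. Next, in Section 4, we match them with an algorithm that draws budgets uniformly. For two actions, logarithmic horizon and polynomially many policies, the resulting rates are as follows, up to logarithms.

| Risk measure | Minimax error | Episodes for error $\epsilon$ |
|---|---|---|
| Mean, entropic risk | $K^{-1/2}$ | $\epsilon^{-2}$ |
| Any other smooth, strictly risk-averse OCE, such as mean-variance | $K^{-1/3}$ | $\epsilon^{-3}$ |
| Any kinked OCE, such as CVaR and mean-CVaR | $K^{-1/4}$ | $\epsilon^{-4}$ |

Our contributions are:

1. A CVaR lower bound that is tight in $K$, $|\mathcal B|$, $\tau$ and the coverage coefficient simultaneously, and a $K^{-1/3}$ lower bound for every strictly risk-averse, non-exponential utility. (Section 3)
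2. Matching upper bounds, including for real-valued rewards. (Section 4)
3. A proof that the global convergence bound of Wang et al. (2024) is optimal among all meta-algorithms up to a constant, and that their local improvement theorem needs a stronger hypothesis. (Section 4.1)

### 1.1 Related Works

**Risk-sensitive RL.** Budget augmentation for CVaR is due to Bäuerle and Ott (2011). In tabular MDPs, Wang et al. (2023) prove a $\sqrt{SAK/\tau}$ regret lower bound and match it under a density condition. Chen (2026) removes that condition from the leading term. Bounds of order $\sqrt K$ are also known with low-rank models (Zhao et al., 2024) and with general model or value classes (Chen et al., 2024; Wang et al., 2024). Value-based methods can reuse one transition at every budget (Muni et al., 2026). Our results show that the $\sqrt K$ rate is lost when only a policy class is available.

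**Policy optimization with restarts.** Our assumptions come from the analyses of conservative policy iteration (Kakade and Langford, 2002) and policy search by dynamic programming, or PSDP (Bagnell et al., 2003); see also Agarwal et al. (2021). Krishnamurthy et al. (2025) show that restarts do not suffice for agnostic policy learning. In our instances completeness holds exactly, and the difficulty comes from the risk measure.

**Techniques.** Combination locks with randomly encoded states are an established tool (Sekhari et al., 2021; Krishnamurthy et al., 2025). Small centered noise is hard to detect behind a smooth distribution, an effect that also underlies the fourth-root rate for mixtures (Chen, 1995). Our second construction uses menus generated by a convex function, as in Savage (1971), and the classical characterization of exponential utilities by wealth-independent preferences (Pratt, 1964).

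## 2 Preliminaries

Consider an MDP with horizon $H$, $A$ actions and initial state $s_1$. Rewards are nonnegative, and every episode collects at most $1$ in total. Write $\mathrm{OCE}_u^\star$ for the optimum over history-dependent policies, and $\mathrm{Err}(\pi)=\mathrm{OCE}_u^\star-\mathrm{OCE}_u(\pi)$.

Throughout, $u:\mathbb R\to\mathbb R$ is concave and nondecreasing, with $u(0)=0$ and $u(t)\le t$. Its slopes are at least $1$ to the left of zero and at most $1$ to the right. Hence the maximum over $b$ is attained in any closed interval containing the support of $Z$. We call $u$:

- *strictly risk-averse* if $u(t)<t$ for all $t\ne0$;
- *kinked* if $u(t)\le t-\kappa|t|$ for some $\kappa>0$;
- *smooth* if it has a locally Lipschitz derivative;
- *exponential* if $u(t)=(e^{\beta t}-1)/\beta$ on $[-1,1]$ for some $\beta\le0$, where $\beta=0$ means $u(t)=t$.

CVaR with $\tau<1$ is kinked. Mean-variance is smooth and strictly risk-averse. Subscripts in $c_u$ and $O_u$ indicate constants that depend only on $u$.

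### 2.1 Policy Optimization in the Augmented MDP

The augmented MDP has states $(s_h,b_h)$, budget dynamics $b_{h+1}=b_h-r_h$, and terminal payoff $u(-b_{H+1})$. For a policy $\pi$ acting on these states, let
$$Q_h^\pi(s,b,a)=\mathbb E_\pi\Big[u\Big(\sum_{t\ge h}r_t-b\Big)\Bigm| s_h=s,\ b_h=b,\ a_h=a\Big],$$
and let $V_h^\pi$ be the corresponding value. Running $\pi$ from initial budget $b$ gives a history-dependent policy $(\pi,b)$, and
$$\mathrm{OCE}_u(\pi,b)\ge b+V_1^\pi(s_1,b).\tag{1}$$
If $\pi$ is optimal in the augmented MDP and $b$ maximizes the right side, then $(\pi,b)$ is OCE-optimal (Wang et al., 2024, Section 2.1).

The learner receives a finite class $\Pi=\Pi_1\times\dots\times\Pi_H$ of maps from $(s,b)$ to actions. In each of $K$ episodes, it chooses a step $h$, receives a state from a restart distribution $\mu_h$, and acts arbitrarily until the end. It observes all states and rewards from step $h$ onward. We set $\mu_1=\delta_{s_1}$, so ordinary episodes are allowed. Finally, the learner outputs any history-dependent policy $\widehat\pi$.

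**Assumption 1 (Coverage).** Some OCE-optimal policy $\pi^\star$ has state distributions satisfying $d_h^{\pi^\star}\le C\mu_h$ for all $h$.

**Assumption 2 (Policy completeness).** For every $\pi\in\Pi$ and $h$, some $\pi_h'\in\Pi_h$ maximizes $Q_h^\pi(s,b,\cdot)$ at every state $s$ and every $b\in\mathbb R$.

## 3 Lower Bounds with Hidden Labels

We begin with CVaR, for which $V_u^{\max}=1/\tau$.

**Theorem 1.** Let $K\ge1$, $C\ge1$, $\tau\in(0,1/2]$, and $\mathcal B=\{0,1/N,\dots,1\}$ with $N\ge3$. Put $\varepsilon=C/(\tau\sqrt K)$. There are a class $\Pi$ of size $O(K)$ and a distribution over MDPs with restarts such that:

- every instance has $A=2$, $H=O(\log 2K)$ and rewards in $\mathcal B$, and satisfies Assumptions 1 and 2;
- for $\mathrm{CVaR}_\tau$, every learner has
$$\mathbb E\,\mathrm{Err}(\widehat\pi)\ge c\min\{1,\ |\mathcal B|\varepsilon,\ \sqrt\varepsilon\},$$
where $c>0$ is universal.

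For any kinked utility, the same holds with $\varepsilon=C/\sqrt K$ and a constant $c_u>0$.

For large $K$, the error is therefore at least of order $|\mathcal B|V_u^{\max}C/\sqrt K$. For fine grids, error $\epsilon$ requires order $C^2/(\tau^2\epsilon^4)$ episodes.

Smoothing the utility does not restore the risk-neutral rate.

**Theorem 2.** Let $u$ be strictly risk-averse and not exponential, and let $K,C\ge1$. There are a class of size $O_u(K)$ and a distribution over instances with $A=2$ and $H=O_u(\log2K)$, all satisfying Assumptions 1 and 2, on which every learner has
$$\mathbb E\,\mathrm{Err}(\widehat\pi)\ge c_u\min\{1,(C/\sqrt K)^{2/3}\}.$$

Both bounds apply to each of the $K$ policies that an online learner outputs. They therefore give regret lower bounds of order $K^{3/4}$ and $K^{2/3}$. They hold even for $C=1$, when restarts follow the optimal policy's own state distribution.

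### 3.1 Lock MDPs

In our instances, an early reward reveals a label that also determines the law of the final reward. Playing the correct key improves the final reward, but the improvement nearly vanishes once the label is averaged out. A learner that starts at the beginning sees the label but must guess the whole key. A learner that restarts inside the lock can test individual bits of the key, but misses the label.

**Definition 3 (Lock MDP).** The *ingredients* are a distribution $p$ on a finite label set $\mathcal Y$, early rewards $x(y)$, an integer $m\ge0$, and reward distributions $L_{y,z,i}$ for $z\in\{0,1\}$ and $i\in[2^m]$. Given a key $\theta\in\{0,1\}^d$, an episode has $H=d+m+3$ steps with binary actions:

1. Step 1 draws $y\sim p$ and sets $z=1$.
2. Step 2 pays $x(y)$.
3. At each lock step $h=3,\dots,d+2$, playing $a_h\ne\theta_{h-2}$ sets $z=0$.
4. The next $m$ actions descend a binary tree to a leaf $i$.
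5. Step $H$ pays a draw from $L_{y,z,i}$.

All other rewards are zero. The state at step $h\ge2$ consists of the current tree node, if any, and a symbol $\sigma_h(y,z,\iota)$. Here $\iota$ is a fresh uniform tag in $[M]$, and $\sigma_h$ is a bijection from $\mathcal Y\times\{0,1\}\times[M]$ to a fixed symbol set.

Since each $\sigma_h$ is invertible, this is an MDP. Let $\mathrm{open}(\pi)$ be the probability that $\pi$, started at $s_1$, plays the key. Define
$$W_{y,z}(b)=\max_i\mathbb E_{r\sim L_{y,z,i}}u(r-b),\qquad \bar L_{z,i}=\sum_y p(y)L_{y,z,i}.$$
Call the ingredients *admissible* if:

- **(i)** $W_{y,1}(b)\ge W_{y,0}(b)$ for all $y$ and $b$;
- **(ii)** some rule $\pi^\circ$, depending only on the node and $b$, leads from every node to a best leaf below it, for all $(y,z,b)$.

**Lemma 4.** Fix admissible ingredients, $K,C\ge1$ and $\delta\in(0,1)$. Let $d=\lceil\log_2(2(K+1)/\delta)\rceil$, $M\ge2H(K+1)^2/\delta$, and $\eta=\max_i\chi^2(\bar L_{1,i}\,\|\,\bar L_{0,i})$. There is a class $\Pi$ of size $2^d$ such that, with suitable restarts, Assumptions 1 and 2 hold for every $(\theta,\sigma)$. When $(\theta,\sigma)$ is uniformly random, every learner satisfies
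$$\mathbb E\,\mathrm{open}(\widehat\pi)\le\delta+C^{-1}\sqrt{K\eta/2}.$$

Appendix A proves Lemma 4 and Theorem 2. Theorem 1 needs no tree, and we prove it now.

### 3.2 Proof for CVaR (Theorem 1)

Fix an integer $2\le n\le N-1$ and set
$$w=\frac1N\Big\lfloor\frac N{n+1}\Big\rfloor\ge\frac1{3n},\qquad \gamma=\tau\min\Big\{1,\frac{n^2\varepsilon}{192}\Big\},\qquad \Delta=\frac{w\gamma}{2\tau}.$$
Let $\psi(t)=16t^2(1-t)^2$ on $[0,1]$, extended by zero, and write $\psi_y=\psi(y/n)$. Then $0\le\psi\le1$ and $\psi'$ is $32$-Lipschitz. Together with $\sum_{y=0}^ny^2(n-y)^2=(n^5-n)/30$, this gives
$$|\psi_{y-1}-2\psi_y+\psi_{y+1}|\le\frac{32}{n^2},\qquad \frac1{n+1}\sum_{y=0}^n\psi_y\ge\frac13.\tag{2}$$

**The instance.** Take $m=0$, $y$ uniform on $\{0,\dots,n\}$, and $x(y)=wy$. The final reward is $w(n-y+\zeta)$. If $z=1$, then $\zeta=0$. If $z=0$, then $\zeta$ equals each of $\pm1$ with probability $\gamma\psi_y/2$, and is zero otherwise.

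Since $\psi_0=\psi_n=0$, all rewards lie in $\mathcal B$. The return is $w(n+\zeta)\le1$. Condition (i) is Jensen's inequality, and (ii) is vacuous.

**The lock is rarely opened.** The law $\bar L_1$ is uniform on $\{0,w,\dots,nw\}$. The law $\bar L_0$ has the same support, and its mass at $w(n-y)$ is
$$\frac{1+\frac\gamma2(\psi_{y-1}-2\psi_y+\psi_{y+1})}{n+1}\ge\frac{1-\gamma}{n+1}\ge\frac1{2(n+1)}.$$
By (2), $\eta\le2(16\gamma/n^2)^2$. Lemma 4 with $\delta=1/12$ yields
$$\mathbb E\,\mathrm{open}(\widehat\pi)\le\frac1{12}+\frac{16\gamma\sqrt K}{Cn^2}\le\frac16.$$

**Leaving it closed is costly.** Under any policy $\pi$, the noise $\zeta$ is symmetric. By (2), the probability $q=\Pr(\zeta\ne0)$ satisfies
$$\gamma\big(\tfrac13-\mathrm{open}(\pi)\big)\le q\le\gamma\le\tau.$$
Hence $\mathrm{CVaR}_\tau(\pi)=wn-wq/(2\tau)$, whereas playing the key gives $wn$. Therefore
$$\mathbb E\,\mathrm{Err}(\widehat\pi)\ge\Delta/6\ge c'\min\{1/n,\ n\varepsilon\}.\tag{3}$$

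Let $n_0=\max\{2,\lceil\varepsilon^{-1/2}\rceil\}$. If $n_0\le N-1$, choose $n=n_0$. The minimum in (3) is then $1/n\ge\frac12\min\{1,\sqrt\varepsilon\}$. Otherwise choose $n=N-1<\varepsilon^{-1/2}$, and the minimum is $n\varepsilon\ge|\mathcal B|\varepsilon/2$.

For a kinked utility, use the instance with $\tau=1/2$. It is still admissible by Jensen's inequality. Since $Z$ is symmetric about $wn$,
$$b+\mathbb Eu(Z-b)\le\mathbb EZ-\kappa\,\mathbb E|Z-b|\le wn-\kappa wq.$$
The error is thus at least $\kappa$ times the $\mathrm{CVaR}_{1/2}$ error. ∎

**Remark: the instance is otherwise benign.** Its optimal policy is a fixed action sequence, and returns from $s_1$ take only three values. For $C=2$, the restarts constructed in Appendix A.1 cover every policy, because $d_h^\pi(y,z)\le p(y)=2\mu_h(y,z)$ for $h\ge3$.

## 4 A Matching Meta-Algorithm

We run PSDP with uniform budgets and then select the initial budget from a randomly shifted grid.

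**Algorithm 1.** The input is an integer $N\ge1$. Set $n=\lfloor K/(H+1)\rfloor$ and $\nu=\mathrm{Unif}[-2,1]$.

1. For $h=H,\dots,1$:
   - Collect $n$ episodes. In each, draw $s\sim\mu_h$, $b\sim\nu$ and a uniform action $a$. Then follow $\widehat\pi_{h+1},\dots,\widehat\pi_H$ and record $Y=u(\sum_{t\ge h}r_t-b)$.
   - Choose $\widehat\pi_h\in\Pi_h$ to maximize the empirical mean of $A\,\mathbf 1\{\pi_h(s,b)=a\}\,Y$.
2. Draw $U\sim\mathrm{Unif}[0,1/N)$. For $j=0,\dots,N$, run $\widehat\pi$ from $(s_1,j/N-U)$ for $\lfloor n/(N+1)\rfloor$ episodes.
3. Output $\widehat\pi$ with the candidate budget $b$ that maximizes the empirical mean of $b+u(Z-b)$.

**Theorem 5.** Suppose Assumptions 1 and 2 hold, and let
$$\bar\varepsilon=CV_u^{\max}\sqrt{H^3A\log(2|\Pi|)/K}.$$
With a suitable $N$, the expected error of Algorithm 1 is:

- **(a)** $O(\sqrt{\bar\varepsilon})$ for every utility;
- **(b)** $O_u(\bar\varepsilon^{2/3})$ for every smooth utility.

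With the changes of budget distribution given in Appendix B, it is:

- **(c)** $O(|\mathcal B|\bar\varepsilon)$ for CVaR with rewards in $\mathcal B=\{0,1/N,\dots,1\}$;
- **(d)** $O_u(\bar\varepsilon)$ for every exponential utility.

In the instances of Section 3, $H^3A\log(2|\Pi|)$ is polylogarithmic in $K$. Thus (a) and (c) match Theorem 1, and (b) matches Theorem 2. Part (d) matches the usual $K^{-1/2}$ lower bound for two Bernoulli arms.

The learned policy may be discontinuous in the budget, so the proof cannot round its input. Instead, we run the optimal policy unchanged and shift the budget used to score it. This spreads that budget over an interval at every step.

### 4.1 Case Study: The Reduction of Wang et al.

The oracle of Wang et al. (2024) outputs policies $\pi^k$ and value estimates. With the initial budget averaged over $\mathrm{Unif}(\mathcal B)$, it must satisfy three conditions:

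- the absolute estimation error is at most $\varepsilon_k^{\rm po}$;
- the value decreases by at most $\varepsilon_k^{\rm po}$ from round $k$ to round $k+1$;
- the total suboptimality is at most $V_u^{\max}\mathrm{Reg}_{\rm PO}(K)$.

Their global convergence theorem bounds the sum of OCE errors by
$$|\mathcal B|\Big(V_u^{\max}\mathrm{Reg}_{\rm PO}(K)+2\sum_k\varepsilon_k^{\rm po}\Big).\tag{4}$$

**Corollary 6.** Fix $K$, $\tau$ and $\mathcal B$ as in Theorem 1. There are a distribution over MDPs and a valid oracle with $0<\mathrm{Reg}_{\rm PO}(K)\le\sqrt K$ for which every meta-algorithm using $K$ episodes has expected CVaR regret at least $1/18$ of (4).

*Proof.* Use Section 3.2 with $C=1$ and $n=N-1$, so that $w=1/N$. For $b\in\mathcal B\setminus\{wn\}$, the function $u(\cdot-b)$ is affine on $[wn-w,wn+w]$. Every policy therefore has value $u(wn-b)$ at these budgets. At $b=wn$, all values lie in $[-\Delta,0]$.

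Let the oracle always output one fixed policy and the estimate $u(wn-b)$. It is valid with $\varepsilon_k^{\rm po}=\Delta/|\mathcal B|$ and $\mathrm{Reg}_{\rm PO}(K)=\tau K\Delta/|\mathcal B|\le\sqrt K$. Then (4) equals $3K\Delta$. The oracle reveals nothing about $(\theta,\sigma)$, so (3) gives regret at least $K\Delta/6$. ∎

Their local improvement theorem concerns $\mathrm{RLB}(\pi)=\max_{b\in\mathcal B}\{b+V_1^\pi(s_1,b)\}$. It asserts that $\mathrm{RLB}(\pi^{k+1})\ge\mathrm{RLB}(\pi^k)-|\mathcal B|\varepsilon_k^{\rm po}$. Under the stated oracle conditions, this fails with any factor in place of $|\mathcal B|$.

**Proposition 7.** There is a valid oracle with $\varepsilon_k^{\rm po}=0$ and bounded regret for which RLB drops from $1/2$ to $0$ in one round.

*Proof.* Take $H=1$, $\mathrm{CVaR}_{1/4}$ and $\mathcal B=\{0,\frac12,1\}$. One action pays $1/2$ and the other pays $0$. The oracle outputs the following policies with their exact values.

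| Round | Budgets where the paying action is used | Values at $0,\frac12,1$ | RLB |
|---|---|---|---|
| $1$ | $\frac12$ | $0,\ 0,\ -4$ | $\frac12$ |
| $2$ | $1$ | $0,\ -2,\ -2$ | $0$ |
| $\ge3$ | all | $0,\ 0,\ -2$ | $\frac12$ |

The average value never decreases, and it is optimal from round 3 onward. ∎

RLB is monotone if the oracle improves the value at each budget separately. Exact softmax natural policy gradient has this property (Agarwal et al., 2021), so that application in Wang et al. (2024) is unaffected.

## 5 Conclusion

With only a policy class, the factor $|\mathcal B|/\tau$ is a statistical cost of CVaR, and uniform budget sampling is minimax-optimal up to logarithms. Among strictly risk-averse OCEs, only entropic risk keeps the risk-neutral rate. The lower bounds use large state spaces, and they do not cover learners that also receive a model or value class. We leave open the exact dependence on $H$, $A$ and $\log|\Pi|$. For strictly risk-averse, non-exponential utilities that are neither smooth nor kinked, our bounds only place the exponent between $1/4$ and $1/3$.

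# Appendices

## A Proofs for the Lower Bounds

### A.1 Proof of Lemma 4

**Completeness.** At each lock step, let $\Pi_h$ contain the two constant actions. At tree steps it contains only $\pi^\circ$. At the remaining steps actions have no effect, and $\Pi_h$ is any singleton.

By (ii), $\pi^\circ$ is greedy for its own $Q$-function. Now consider a lock step $h$ and any continuation from $\Pi$. If $z=0$, or if the continuation later misses a bit of the key, both actions have value $W_{y,0}(b)$. Otherwise the action $\theta_{h-2}$ has value $W_{y,1}(b)$ and the other has value $W_{y,0}(b)$. By (i), the constant action $\theta_{h-2}$ is always greedy. This proves Assumption 2.

**Coverage.** The policy that plays $\theta$ and then $\pi^\circ$ is greedy for itself everywhere, so it is optimal in the augmented MDP. With a best initial budget, chosen independently of $(\theta,\sigma)$, it gives an OCE-optimal policy $\pi^\star$.

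Set $\mu_h=d_h^{\pi^\star}$ for $h\le2$. For $h\ge3$, draw the label and tree node as under $\pi^\star$, draw $z\sim\mathrm{Ber}(1/C)$ independently, and attach a uniform tag. Since $z=1$ under $\pi^\star$, Assumption 1 holds.

**Removing the symbols.** Append an episode $K+1$ that runs the output policy from $s_1$. Call an episode *full* if it starts at step 1 or 2. Let $E_\theta$ be the event that some full episode plays $\theta$. Then $\mathbb E\,\mathrm{open}(\widehat\pi)\le\Pr(E_\theta)$.

Draw all tags in advance. Except with probability $H(K+1)^2/M\le\delta/2$, the tags at each step are distinct across episodes. Condition on such tags, and reveal the values of $\sigma_h$ only when needed. Each evaluation is at a new argument. The resulting symbol is therefore uniform among the unused symbols, whatever $(y,z)$ is, and the learner could generate it itself. At a cost of $\delta/2$, we may thus assume that the learner sees only rewards and tree nodes.

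**Hiding the key.** Let $P_\theta$ be the law of this learner's transcript. Define two modified laws:

- Under $P_\theta'$, full episodes always draw their final reward with $z=0$.
- Under $P_0$, episodes that start at a lock step do so as well.

Episodes that start after the lock do not involve $\theta$, so $P_0$ does not depend on $\theta$. The laws $P_\theta$ and $P_\theta'$ agree until $E_\theta$ occurs, so $P_\theta(E_\theta)=P_\theta'(E_\theta)$.

The laws $P_\theta'$ and $P_0$ differ only in episodes that start at a lock step. In such an episode, the learner chooses its actions without seeing anything that depends on $(y,z)$. Given its leaf $i$, the final reward has law $\bar L_{0,i}$ under $P_0$. Under $P_\theta'$, it has law either $\bar L_{0,i}$ or $(1-C^{-1})\bar L_{0,i}+C^{-1}\bar L_{1,i}$.

Using $\mathrm{KL}\le\chi^2$ and the chain rule, we get $\mathrm{KL}(P_\theta'\|P_0)\le K\eta/C^2$. Pinsker's inequality then gives
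$$P_\theta(E_\theta)\le P_0(E_\theta)+C^{-1}\sqrt{K\eta/2}.$$
A transcript tries at most $K+1$ keys in full episodes. The average of $P_0(E_\theta)$ over $\theta$ is therefore at most $(K+1)2^{-d}\le\delta/2$. ∎

### A.2 Proof of Theorem 2

We offer a menu of lotteries whose best item depends on the budget. Opening the lock improves two neighboring items without changing which item is best.

For $\rho>0$, define
$$g(x)=u(x+2\rho)-u(x),\qquad v(x)=\frac{u(x+\rho)-u(x)}{g(x)}\in[0,1],$$
with $v(x)=0$ when $g(x)=0$.

**Lemma 8.** If $u$ is not exponential, there are $\rho\le1/4$ and $x^\circ\in(-1,1-2\rho)$ such that $g(x^\circ)>0$ and $v$ is nonconstant on every neighborhood of $x^\circ$.

*Proof.* Suppose otherwise, and take $\rho=2^{-k}$ with $k\ge2$. Since $g$ is nonincreasing, the set $\{x\in(-1,1-2\rho):g(x)>0\}$ is an interval. The function $v$ is locally constant there, hence constant. Evaluating at $-2\rho$ shows that this constant lies in $(0,1)$, because $u$ is strictly increasing on $(-\infty,0]$.

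By induction from the left, the increments of $u$ along $\rho\mathbb Z\cap(-1,1)$ are positive and form a geometric sequence. Thus $u(t)=a(e^{\beta t}-1)/\beta$ on this lattice, with $\beta\le0$ by concavity. The values $u(\pm1/4)$ determine $a$ and $\beta$, so these parameters do not depend on $k$. Continuity extends the formula to $[-1,1]$, and $u(t)\le t$ forces $a=1$. So $u$ is exponential, a contradiction. ∎

Fix such $\rho$ and $x^\circ$. From here on, all constants depend only on $u$. Choose $\xi>0$ so small that:

- $g$ is bounded away from zero on $I=[x^\circ-3\xi,x^\circ+3\xi]$, which makes $v$ Lipschitz on $I$;
- the set $\{0\}\cup[x^\circ-2\xi,x^\circ+2\xi+2\rho]$ has diameter less than $1$.

All early rewards and returns will lie in the latter set. Adding one constant to the early rewards moves them and the returns into $[0,1]$ without changing any error. We omit this shift below.

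**Step 1: the menu.** Let $n=2^m\ge4$. The image $v([x^\circ-\xi,x^\circ+\xi])$ is a nondegenerate interval. Divide it by equally spaced knots $v_0<\dots<v_n$, with spacing $\lambda=\Theta(1/n)$.

To an affine function $\ell(t)=\alpha_0+\alpha_1t$ with $|\alpha_0|,|\alpha_1|\le1/8$, associate the lottery that pays $0,\rho,2\rho$ with probabilities
$$\tfrac13-\alpha_0-\alpha_1,\qquad \tfrac13+\alpha_1,\qquad \tfrac13+\alpha_0.$$
Each probability is at least $1/12$. For every real $x$, this lottery satisfies
$$\mathbb Eu(x+r)=f(x)+g(x)\,\ell(v(x)),\qquad f(x)=\tfrac13\sum_{k=0}^2u(x+k\rho).\tag{5}$$

The *base menu* consists of the chords $\ell_1,\dots,\ell_n$ joining consecutive points $(v_j,v_j^2/32)$. For $2\le j\le n-2$, *menu $j$* is obtained by raising the point at $v_j$ by
$$\kappa_j=\frac{\lambda^2}{32}\cdot\frac{\min(j,n-j)-1}{n}.$$
Put $\kappa_j=0$ for the other indices. Base chords have coefficients of size at most $1/16$, and raising a point changes them by at most $1/32$. All the lotteries are therefore valid.

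The base heights have second differences $\lambda^2/16\ge2\kappa_j$, so every menu comes from a convex sequence. Consequently, in every menu,
$$\ell_{i+1}(t)-\ell_i(t)\ \text{ is a nonnegative multiple of }\ t-v_i.\tag{6}$$
The upper envelope of menu $j$ equals the base envelope plus
$$\kappa_j\,(1-|t-v_j|/\lambda)_+.\tag{7}$$
This also holds outside $[v_0,v_n]$, since the first and last chords are unchanged.

**Step 2: the labels.** One *safe* label has probability $1-p_0$, and both of its rewards are always zero. The other labels are $G$ equally spaced points $y\in[x^\circ-2\xi,x^\circ+2\xi]$, each with probability $p_0/G$ and early reward $x(y)=y$. Choose $G=\Theta(n)$ so that $v$ changes by at most $\lambda/4$ over one grid spacing in $I$. When $z=0$, all these labels use the base menu.

Let $b_0$ maximize
$$J(b)=b+\sum_yp(y)\,W_{y,0}(b-x(y))$$
over $[-1,1]$. On this interval, $|J(b)-b-u(-b)|\le2p_0\max_{[-2,2]}|u|$. By strict risk aversion, $b+u(-b)$ has its unique maximum at zero. A sufficiently small constant $p_0>0$ therefore ensures $|b_0|\le\xi$ for every $n$.

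For each $2\le j\le n-2$, we can now choose a grid label $y_j$ with $|v(y_j-b_0)-v_j|\le\lambda/4$. These labels are distinct, and $y_j-b_0\in I$. When $z=1$, label $y_j$ uses menu $j$. Every other label behaves as it does for $z=0$.

**Step 3: admissibility.** Condition (i) follows from (5), (7) and $g\ge0$. For (ii), order the leaves from left to right. At the node that separates leaves $\le i$ from leaves $>i$, go right exactly when $v(-b)>v_i$. By (5) and (6), this rule reaches a best leaf from every node in every menu.

**Step 4: the value of opening the lock.** We have $\sum_j\kappa_j=\lambda^2(n/2-1)^2/(32n)$. Play the key, then follow the rule above with initial budget $b_0$. By (1) and (7),
$$\mathrm{OCE}_u^\star\ge J(b_0)+\frac{p_0}G\cdot\frac34\,\Big(\min_Ig\Big)\sum_j\kappa_j\ge J(b_0)+\frac{c_1}{n^2}.$$
For any policy $\pi$ and $b\in[-1,1]$, condition on $(y,z)$ at the root of the tree. Since $\kappa_j\le\lambda^2/32$, (7) gives
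$$b+\mathbb E_\pi u(Z-b)\le J(b)+\frac{c_2}{n^2}\,\mathrm{open}(\pi).$$
Returns lie in $[-1,1]$, so maximizing over $b$ yields
$$\mathrm{Err}(\pi)\ge\big(c_1-c_2\,\mathrm{open}(\pi)\big)/n^2.\tag{8}$$
We may take $c_2\ge c_1$.

**Step 5: the signal under restarts.** Lotteries depend affinely on their chords. Hence $\bar L_{1,i}-\bar L_{0,i}$ corresponds to $p_0/G$ times the affine function through $(v_{i-1},\kappa_{i-1})$ and $(v_i,\kappa_i)$.

Since $\kappa_i=O(n^{-2})$ and $|\kappa_i-\kappa_{i-1}|=O(n^{-3})$, both coefficients of this function are $O(n^{-2})$. Each of the three masses therefore changes by $O(n^{-3})$. Each is at least $p_0/12$ under $\bar L_{0,i}$, so $\eta=O(n^{-6})$.

Apply Lemma 4 with $\delta=c_1/(4c_2)$. Let $n$ be the smallest power of two above $c_3\max\{1,(\sqrt K/C)^{1/3}\}$, for a large constant $c_3$. Then $\mathbb E\,\mathrm{open}(\widehat\pi)\le c_1/(2c_2)$, and (8) gives expected error at least $c_1/(2n^2)$. ∎

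## B Proof for the Meta-Algorithm (Theorem 5)

Errors are at most $1$, so we may assume $\bar\varepsilon<1$. In parts (a)–(c) we may also assume $n\ge N+1$, since otherwise $N\bar\varepsilon$ is bounded below by a constant. The algorithm evaluates $u$ only on $[-1,3]$, where $|u|\le3V_u^{\max}$.

**Greedy error.** Define
$$\Gamma_h(s,b)=\max_aQ_h^{\widehat\pi}(s,b,a)-V_h^{\widehat\pi}(s,b)\ge0.$$
Condition on $\widehat\pi_{h+1},\dots,\widehat\pi_H$. For each $\pi_h\in\Pi_h$, the summands in step 1 are unbiased for $\mathbb E_{\mu_h\times\nu}Q_h^{\widehat\pi}(s,b,\pi_h(s,b))$. They have size $O(AV_u^{\max})$ and variance $O(A(V_u^{\max})^2)$. By Assumption 2, one member of $\Pi_h$ attains the maximum over actions pointwise. Bernstein's inequality, a union bound over $\Pi_h$, and $\Gamma_h\le6V_u^{\max}$ give
$$\mathbb E\big[\mathbb E_{\mu_h\times\nu}\Gamma_h\big]=O\Big(V_u^{\max}\sqrt{A\log(2|\Pi|)/n}\Big)=O\Big(\frac{\bar\varepsilon}{CH}\Big).\tag{9}$$

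**Shifting the comparator's budget.** Let $\pi^\star$ be as in Assumption 1. Put $\Phi(b)=b+\mathbb E_{\pi^\star}u(Z-b)$, and let $b^\star\in[0,1]$ be a global maximizer. For any $b_1$, define $b_h=b_1-\sum_{t<h}r_t$ along a trajectory of $\pi^\star$. The law of this trajectory does not depend on $b_1$. Telescoping gives
$$\Phi(b_1)-b_1-V_1^{\widehat\pi}(s_1,b_1)=\sum_h\mathbb E_{\pi^\star}\big[Q_h^{\widehat\pi}(s_h,b_h,a_h)-V_h^{\widehat\pi}(s_h,b_h)\big]\le\sum_h\mathbb E_{\pi^\star}\Gamma_h(s_h,b_h).\tag{10}$$

Exactly one candidate $b_1$ from step 2 lies in $(b^\star-1/N,b^\star]$. It is uniform there and independent of $\widehat\pi$. Given the trajectory, $b_h$ is then uniform on a subinterval of $[-2,1]$ of length $1/N$, so its law is at most $3N\nu$. By Assumption 1, the law of $(s_h,b_h)$ is at most $3NC(\mu_h\times\nu)$. By (9), the expectation of (10) is $O(N\bar\varepsilon)$.

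By Hoeffding's inequality, the selection in step 3 loses a further $O(V_u^{\max}\sqrt{N\log(2N)/n})=O(N\bar\varepsilon)$ in expectation. Using (1), we obtain
$$\mathbb E\,\mathrm{Err}\le\sup_{0\le t\le1/N}\{\Phi(b^\star)-\Phi(b^\star-t)\}+O(N\bar\varepsilon).\tag{11}$$

**(a)** Since $u$ is nondecreasing, the supremum in (11) is at most $1/N$. Take $N=\lceil\bar\varepsilon^{-1/2}\rceil$.

**(b)** For smooth $u$, we have $\Phi'(b^\star)=0$, so the supremum is $O_u(N^{-2})$. Take $N=\lceil\bar\varepsilon^{-1/3}\rceil$.

**(c)** Set $U=0$, and let $\nu$ be uniform on $\frac1N\mathbb Z\cap[-1,1]$. For CVaR, $b^\star$ can be taken to be a quantile of the return, so it lies in $\mathcal B$ and is a candidate. Use (10) with $b_1=b^\star$. The law of $(s_h,b_h)$ is at most $(2N+1)C(\mu_h\times\nu)$, so (11) holds without its first term.

**(d)** Skip steps 2 and 3. Draw $b_1\sim\mathrm{Unif}[0,1]$ once and output $(\widehat\pi,b_1)$. The law of $(s_h,b_h)$ is at most $3C(\mu_h\times\nu)$, so the expectation of (10) is $O(\bar\varepsilon)$.

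For an exponential utility, $\mathbb E_\pi u(Z-b)=u(\mathrm{OCE}_u(\pi)-b)$ for all $b\in[0,1]$. The left side of (10) therefore equals
$$u(\mathrm{OCE}_u^\star-b_1)-u(\mathrm{OCE}_u(\widehat\pi,b_1)-b_1).$$
The slope of $u$ on $[-1,1]$ is at least $e^\beta$, so this difference is at least $e^\beta\,\mathrm{Err}(\widehat\pi,b_1)$. The expected error is thus $O_u(\bar\varepsilon)$. ∎
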